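\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\esp}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\Leb}{\operatorname{Leb}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title[Geometric convergence of generalized MALA]{A short proof of geometric
convergence for the generalized Metropolis-Hastings Langevin algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Nonreversible Langevin samplers, lifting, Metropolis-Hastings,
Foster-Lyapunov condition, geometric ergodicity}

\maketitle

\noindent
{\small
{\bf Abstract}.
The generalized Metropolis Adjusted Langevin Algorithm (GMALA) of Poncet
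\cite{Poncet} is a nonreversible sampler whose skew-symmetric drift changes sign
after every rejection. Its geometric convergence rests on a Foster-Lyapunov
condition for the two-step kernel and the function $e^{sU}$, where $U$ is the
potential. We give a short proof of this condition under the original hypotheses.
No drift estimate for the unadjusted scheme is needed. Accepted moves are handled
by the inequality $1\wedge t\leq t^s$, and rejections by a single substitution
in the acceptance ratio. The proof covers every $s\in(0,1)$, with a bound on the
time step that does not depend on $s$.
}
\vskip 0.1 in

\section{Introduction}

Consider the problem of computing
\begin{align*}
  \pi(f)=\int_{\R^d}f(x)\pi(x)dx,
\end{align*}
where $f$ is an observable and $\pi$ is a probability density proportional to
$e^{-U}$. MCMC methods estimate this number by averaging $f$ along a Markov chain
that leaves $\pi$ invariant. Error bars for such averages come from a central
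limit theorem, which is usually deduced from geometric convergence of the chain.
This article gives a simpler proof of that convergence for a chain built on the
nonreversible overdamped Langevin equation
\begin{align}
  \label{eq:sde}
  dX_t=-\nabla U(X_t)dt-\xi J\nabla U(X_t)dt+\sqrt{2}\,dW_t.
\end{align}
Here $J$ is an arbitrary skew-symmetric matrix and $\xi=\pm1$ is a direction.

\subsection{Reversible and nonreversible samplers}

For $J=0$, an Euler step for \eqref{eq:sde} followed by a Metropolis-Hastings test
is MALA. Conditions for its geometric convergence were given by Roberts and
Tweedie \cite{RT-Langevin}, and more easily checked ones by Durmus and Moulines
\cite{DM}, who prove a drift condition for the unadjusted scheme and transfer it
to the adjusted one. A reversible sampler with a fully implicit midpoint proposal
is studied in \cite{MAIMLA}.
\vspace{2mm}

For $J\neq0$, one can keep the chain nonreversible by making $\xi$ part of the
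state and changing its sign at each rejection \cite{Poncet,Ma}. Convergence in
total variation of related lifted chains, whose proposals may also change $\xi$,
is proved in \cite{Thin}. Splitting schemes are treated in \cite{DPZ}.

The main convergence result for GMALA is \cite[Proposition 4]{Poncet}. It states
that the kernel $P$ of the chain satisfies $P^2e^{sU}/e^{sU}\to0$ at infinity,
for some $s>0$ and all small time steps. The original proof, which is the only one
we know of, has three parts. A drift inequality for the proposal is obtained for
small $s$ from a Taylor expansion and Young's inequality \cite[Lemma 2.4]{Poncet}.
The acceptance ratio is then expanded term by term, to show that far from the
origin one of the two directions is seldom rejected \cite[Lemma 2.5]{Poncet}.
Finally these estimates are applied to the four possible outcomes of two steps.

\subsection{Outline}

Our proof compares the noise $w$ that produces a move from $x$ to $y$ with the
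noise $w'$ that undoes it. For a time step $h$, they satisfy
\begin{align*}
  w+w'=h(\nabla U(x)+\nabla U(y)),
\end{align*}
a relation in which $J$ does not appear. Far from the origin $w'$ is therefore
large, and this alone makes the contribution of accepted moves negligible. The
first part of the original proof thus disappears: we never estimate the mean of
$e^{sU}$ under the proposal. The same relation gives a short formula for the
acceptance ratio. Its sign is found by replacing the averages of $\nabla U$ in it
by the midpoint value.
\vspace{2mm}

The use of $P^2$, the rule that selects the favourable direction, and the
arguments for well-posedness and for the cancellation of Jacobians are those of
\cite{Poncet}. We prove what we need of them. Writing the acceptance ratio with
two noises is the familiar Hamiltonian reading of MALA \cite{Neal}. The idea that
the acceptance probability offsets the growth of a negative power of $\pi$ comes
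from the analysis of random walk Metropolis \cite{RT-RWM,JH}. For reversible
chains, a reduction of geometric convergence to a bound on rejections is obtained
in \cite{AP} under a compactness hypothesis.
\vspace{2mm}

Section \ref{sec:gmala} recalls the algorithm, and Section \ref{sec:kernel}
computes its acceptance ratio. In Section \ref{sec:conv} we prove the drift
condition, using only calculus, and then deduce geometric convergence from Harris'
theorem.

\section{Generalized MALA}
\label{sec:gmala}

The state space is $E=\R^d\times\{-1,1\}$, and its points are written
$x_\xi=(x,\xi)$. The product of $\pi$ with the uniform law on $\{-1,1\}$ is again
called $\pi$. Given two positive continuous proposal densities $q^{\xi}(x,y)$,
$\xi=\pm1$, put
\begin{align}
  \label{eq:def_r}
  r^\xi(x,y)=\log\frac{\pi(y)q^{-\xi}(y,x)}{\pi(x)q^{\xi}(x,y)}=-r^{-\xi}(y,x).
\end{align}

\begin{algo}[Generalized MALA, \cite{Poncet}]
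  From the current state $x_\xi$:
  \begin{enumerate}
    \item Draw $y$ with density $q^\xi(x,\cdot)$.
    \item Go to $y_\xi$ with probability $1\wedge e^{r^\xi(x,y)}$, and to
    $x_{-\xi}$ otherwise.
  \end{enumerate}
\end{algo}

Let $a^\xi=q^\xi\,(1\wedge e^{r^\xi})$ be the density of accepted moves and
$\rho(x_\xi)=1-\int a^\xi(x,y)dy$ the rejection probability. The kernel of the
chain is
\begin{align}
  \label{eq:P}
  Pf(x_\xi)=Tf(x_\xi)+\rho(x_\xi)f(x_{-\xi}),\qquad
  Tf(x_\xi)=\int_{\R^d}a^\xi(x,y)f(y_\xi)dy.
\end{align}
We have $\pi(x)a^\xi(x,y)=\pi(y)a^{-\xi}(y,x)$. Starting from $\pi$, the density
arriving at $y_\xi$ is therefore $\frac12\pi(y)(1-\rho(y_{-\xi}))$ by acceptance
and $\frac12\pi(y)\rho(y_{-\xi})$ by rejection. Hence $\pi$ is invariant.

\subsection{The midpoint proposal kernel}
\label{sec:kernel}

From now on the proposal is the kernel called $Q_2^\xi$ in \cite{Poncet}. It is
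the law of the solution $y$ of
\begin{align}
  \label{eq:scheme}
  y=x-h\nabla U(x)-h\xi J\nabla U\Big(\frac{x+y}{2}\Big)+w,
  \qquad w\sim\mathcal N(0,2hI).
\end{align}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms.

\begin{assumption}
  \label{as:basic}
  The potential $U$ is $C^2$, $\|D^2U\|\leq L$ on $\R^d$ for some $L>0$, and
  $|\nabla U(x)|\to\infty$ as $|x|\to\infty$.
\end{assumption}

\begin{lem}
  \label{lem:kernel}
  Let Assumption \ref{as:basic} hold and $0<h\leq h_1:=1/(4L(1+\|J\|))$. For all
  $x_\xi$ and $w$, equation \eqref{eq:scheme} has a unique solution, and
  \begin{align}
    \label{eq:step}
    |y-x|\leq 2h(1+\|J\|)|\nabla U(x)|+2|w|.
  \end{align}
  The proposal has a positive continuous density $q^\xi(x,y)$. With
  $b=\frac12(\nabla U(x)+\nabla U(y))$ and $w'=2hb-w$,
  \begin{align}
    \label{eq:r}
    r^\xi(x,y)+U(y)-U(x)=\frac{|w|^2-|w'|^2}{4h}=\langle b,w-hb\rangle.
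  \end{align}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
  As a function of $y$, the right side of \eqref{eq:scheme} is $\frac12$-Lipschitz
  and moves $x$ by at most $h(1+\|J\|)|\nabla U(x)|+|w|$. So it has a unique fixed
  point, which satisfies \eqref{eq:step}. Thus $y\mapsto w$ is a $C^1$ bijection.
  Its differential $I+\xi JS$, where $S=\frac h2D^2U(\frac{x+y}2)$, is invertible
  because $\|JS\|<1$. Up to a factor depending only on $h$ and $d$,
  \begin{align*}
    q^\xi(x,y)=|\det(I+\xi JS)|\,e^{-|w|^2/4h}.
  \end{align*}
  Write \eqref{eq:scheme} for the move from $y$ to $x$ in direction $-\xi$, and
  add the two equations. The terms in $J$ cancel, and the noise of this reverse
  move is seen to be $w'$. The two moves have the same Jacobian factor, since
  $\det(I+JS)=\det(I-SJ)=\det(I-JS)$ by transposition and Sylvester's identity.
  This gives \eqref{eq:r}.
\end{proof}

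\subsection{Convergence of GMALA}
\label{sec:conv}

The following hypothesis is \cite[Assumption 2]{Poncet}.

\begin{assumption}
  \label{as:main}
  The potential $U$ is three times differentiable, and there are positive
  constants $R,\lambda,\Lambda,M$ such that, for $|x|\geq R$,
  \begin{align*}
    \lambda I\leq D^2U(x)\leq\Lambda I,\qquad \|D^3U(x)\|\,|\nabla U(x)|\leq M.
  \end{align*}
\end{assumption}

It implies Assumption \ref{as:basic}. Indeed $D^2U$ is continuous, hence bounded
on the ball $\{|x|\leq R\}$ as well, and integrating $D^2U\geq\lambda I$ along rays
gives $\langle\nabla U(x),x/|x|\rangle\geq\lambda|x|-C$ for $|x|\geq R$. The last
bound also shows that $U$ grows at least quadratically.

Set $V_s(x_\xi)=e^{sU(x)}$. The next statement is \cite[Proposition 4]{Poncet},
with every $s\in(0,1)$ allowed.

\begin{prop}
  \label{prop:drift}
  Under Assumption \ref{as:main}, there is $h_0>0$ such that for all
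  $h\in(0,h_0]$, $s\in(0,1)$ and $\xi\in\{-1,1\}$,
  \begin{align*}
    \lim_{|x|\to\infty}\frac{P^2V_s(x_\xi)}{V_s(x_\xi)}=0.
  \end{align*}
\end{prop}

We treat the two terms of \eqref{eq:P} in turn, beginning with accepted moves.

\begin{lem}
  \label{lem:accepted}
  Let Assumption \ref{as:basic} hold, $0<h\leq h_1$ and $s\in(0,1)$. Then
  $TV_s/V_s$ is bounded by $(1-s)^{-d/2}$ and tends to $0$ as $|x|\to\infty$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:accepted}]
  By $1\wedge e^r\leq e^{sr}$ and \eqref{eq:r},
  \begin{align*}
    \frac{TV_s(x_\xi)}{V_s(x_\xi)}
    =\esp{\big(1\wedge e^{r^\xi(x,y)}\big)e^{s(U(y)-U(x))}}
    \leq\esp{e^{s(|w|^2-|w'|^2)/4h}},
  \end{align*}
  the expectation being over $w$. The last integrand is at most $e^{s|w|^2/4h}$,
  whose mean is $(1-s)^{-d/2}$. By \eqref{eq:step},
  \begin{align*}
    |b|\geq|\nabla U(x)|-\tfrac L2|y-x|\geq\tfrac34|\nabla U(x)|-L|w|.
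  \end{align*}
  So for each fixed $w$ we have $|w'|=|2hb-w|\to\infty$ as $|x|\to\infty$, and
  dominated convergence applies.
\end{proof}

We turn to rejections. Given $x$, write $g=\nabla U(x)$ and $H=D^2U(x)$, and
choose a sign $\xi(x)$ such that $\xi(x)\langle Hg,Jg\rangle\geq0$.

\begin{lem}
  \label{lem:rejected}
  Under Assumption \ref{as:main}, there is $h_0\in(0,h_1]$ such that for
  $h\in(0,h_0]$, $|x|$ large enough and $\xi=\xi(x)$, the solution of
  \eqref{eq:scheme} satisfies
  \begin{align*}
    |w|\leq h^2|g|\quad\Longrightarrow\quad r^\xi(x,y)>0.
  \end{align*}
  In particular $\rho(x_{\xi(x)})\leq\mathbb P(|w|>h^2|g|)\to0$ as $|x|\to\infty$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:rejected}]
  Let $h\leq1\wedge h_1$ and $|w|\leq h^2|g|$. The constants in $O(\cdot)$ depend
  only on $U$ and $J$. Put $\delta=y-x$ and $c=\nabla U(\frac{x+y}2)$. By
  \eqref{eq:step}, $\delta=O(h|g|)$, so $\nabla U=g+O(h|g|)$ on the segment
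  $[x,y]$. In particular
  \begin{align}
    \label{eq:first}
    c=g+O(h|g|),\qquad \delta=-h(g+\xi Jg)+O(h^2|g|).
  \end{align}
  If $h_0$ is small, we also get $|\nabla U|\geq|g|/2$ on the segment. For large
  $|x|$ the segment then avoids the ball of radius $R$, where $\nabla U$ is
  bounded, and so $\|D^3U\|\leq2M/|g|$ along it. Taylor's inequality gives
  \begin{align}
    \label{eq:affine}
    \nabla U(x+t\delta)=g+tH\delta+O(h^2|g|),\qquad0\leq t\leq1.
  \end{align}

  For an affine function on a segment, both the mean value and the mean of the two
  end values equal the midpoint value. Hence $\int_0^1\nabla U(x+t\delta)dt$ and
  $b$ are both $c+O(h^2|g|)$. Since $U(y)-U(x)$ is the scalar product of this
  integral with $\delta$, substitution in \eqref{eq:r} yields
  \begin{align*}
    r^\xi(x,y)=\langle c,w-\delta-hc\rangle+O(h^3|g|^2)
    =h\langle c,g-c\rangle+O(h^3|g|^2).
  \end{align*}
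  The second equality holds because $w-\delta=hg+h\xi Jc$ and
  $\langle c,Jc\rangle=0$. Now $g-c=-\frac12H\delta+O(h^2|g|)$ by
  \eqref{eq:affine}. With \eqref{eq:first} and the choice of $\xi$, we obtain
  \begin{align*}
    r^\xi(x,y)=\frac{h^2}2\langle Hg,g+\xi Jg\rangle+O(h^3|g|^2)
    \geq h^2|g|^2\Big(\frac\lambda2-Ch\Big),
  \end{align*}
  where $C>0$ depends only on $U$ and $J$. It suffices to take $h_0<\lambda/(2C)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:drift}]
  The function $V_s$ does not depend on $\xi$. By Lemma \ref{lem:accepted},
  $PV_s\leq KV_s$ with $K=1+(1-s)^{-d/2}$. Therefore
  \begin{align*}
    P^2V_s(x_\xi)&=TPV_s(x_\xi)+\rho(x_\xi)PV_s(x_{-\xi})\\
    &\leq K\,TV_s(x_\xi)+TV_s(x_{-\xi})+\rho(x_\xi)\rho(x_{-\xi})V_s(x_\xi).
  \end{align*}
  The first two terms are $o(V_s)$ by Lemma \ref{lem:accepted}. So is the third by
  Lemma \ref{lem:rejected}, since one of $\xi$ and $-\xi$ is $\xi(x)$.
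\end{proof}
\vspace{2mm}

For completeness we derive geometric convergence. The one point that needs care is
that the two copies of $\R^d$ in $E$ communicate only through rejections, so we
must check that rejections do occur.

\begin{cor}
  \label{cor:geometric}
  Let Assumption \ref{as:main} hold, $h\in(0,h_0]$ and $s\in(0,1)$. There are
  $C<\infty$ and $\theta\in(0,1)$ such that, for all measurable $f$ with
  $|f|\leq V_s$,
  \begin{align*}
    |P^nf(x_\xi)-\pi(f)|\leq C\theta^nV_s(x_\xi),\qquad x_\xi\in E,\quad n\geq0.
  \end{align*}
\end{cor}

We use Harris' theorem in the form of \cite[Theorem 1.2]{HM}. Let a Markov kernel
$\mathcal P$ and a function $V\geq0$ satisfy $\mathcal PV\leq\gamma V+\beta$, with
$\gamma\in(0,1)$ and $\beta\geq0$. Suppose that for some $\ell>2\beta/(1-\gamma)$,
the measures $\mathcal P(z,\cdot)$ with $V(z)\leq\ell$ all dominate one nonzero
measure. Then $\mathcal P$ has a unique invariant probability $\mu$, and there are
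$C<\infty$ and $\theta\in(0,1)$ such that
$\|\mathcal P^nf-\mu(f)\|_V\leq C\theta^n\|f-\mu(f)\|_V$ whenever
$\|f\|_V:=\sup|f|/(1+V)$ is finite.

\begin{proof}[Proof of Corollary \ref{cor:geometric}]
  By the growth of $U$, the function $V_s$ has compact sublevel sets, a positive
  infimum and a finite integral under $\pi$. Proposition \ref{prop:drift} and
  $P^2V_s\leq K^2V_s$ give $P^2V_s\leq\frac12V_s+\beta$ for some $\beta$.

  Lemma \ref{lem:rejected} provides $x,y,\xi$ with $r^\xi(x,y)>0$, that is,
  $r^{-\xi}(y,x)<0$ by \eqref{eq:def_r}. Since $r^{-\xi}$ and $q^{-\xi}>0$ are
  continuous, there are a closed ball $B$ around $y$ and $\epsilon>0$ such that
  $\rho(z_{-\xi})\geq\epsilon$ for $z\in B$. Given a compact set $F\supset B$,
  decrease $\epsilon$ so that $a^{\pm1}\geq\epsilon$ on $F\times B$. For $z\in F$
  and Borel $A\subset B$,
  \begin{align*}
    P^2(z_\xi,A\times\{\xi\})&\geq\epsilon^2\Leb(B)\Leb(A)
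    &&\text{(accept twice)},\\
    P^2(z_{-\xi},A\times\{\xi\})&\geq\epsilon^2\Leb(A)
    &&\text{(accept, then reject)}.
  \end{align*}
  So Harris' theorem applies to $P^2$, and $\mu=\pi$ by invariance. Applied to $f$
  it gives the bound for even $n$. Applied to $Pf$, which satisfies
  $|Pf|\leq KV_s$, it gives the bound for odd $n$.
\end{proof}

\begin{rem}
  \label{rem:perturbation}
  Proposition \ref{prop:drift} and Corollary \ref{cor:geometric} also hold for
  $U=U_0+U_1$, where $U_0$ satisfies Assumption \ref{as:main} and $U_1$ is $C^2$
  with bounded gradient and Hessian. Indeed Assumption \ref{as:basic} and the
  growth of $U$ are preserved. In Lemma \ref{lem:rejected} and in the definition
  of $\xi(x)$, take $H=D^2U_0(x)$. For large $|x|$ we have
  $|\nabla U_0|\geq|g|/4$ on the segment, so Taylor's inequality applies to
  $\nabla U_0$ as before. The term $\nabla U_1$ adds a bounded error to
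  \eqref{eq:affine}, which is $O(h^2|g|)$ once $|g|\geq h^{-2}$. Nothing else
  changes. An example is the Gaussian mixture $U(x)=|x|^2/2-\log\cosh(2x_1)$,
  which violates Assumption \ref{as:main} for $d\geq2$ because
  $\partial_1^2U=-3$ on $\{x_1=0\}$.
\end{rem}

\section*{Conclusion}

When the gradient of the potential is Lipschitz and tends to infinity in norm, and
$h\leq h_1$, the acceptance rule of GMALA by itself makes accepted moves
negligible for every function $e^{sU}$ with $0<s<1$. The two-step drift condition
then says only that two consecutive rejections are unlikely far from the origin.
Convexity and the bound on the third derivative serve to establish this fact,
through the affine approximation \eqref{eq:affine}. As in \cite{Poncet}, the result
is qualitative: we do not track how the rate of convergence depends on $h$, $J$
or $d$.

\end{document}
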